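# Microbial correlation with heterogeneous external cohorts: exchangeability can replace a matched reference sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Microbial correlation compares the microbial effects on two metabolites after adjustment for confounders. When taxa greatly outnumber subjects and effects are dense, estimating it requires outside information on the covariance of the taxa. Such information usually comes from many studies of different populations. We consider a target cohort and $S$ microbiome-only cohorts, each with $n$ subjects and $p$ taxa. The populations are exchangeable and the regression coefficients are fixed. The covariance matrices may be singular and may differ from one another without any bound.

Assuming sub-Gaussian homoscedastic abundances, smooth confounder effects and bounded noise-to-signal ratios, we construct an estimator whose mean squared error, averaged over the draw of the populations, is at most a constant times
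$$\frac1n\Big(1+\frac pn\Big)\Big(1+\frac p{S+1}\Big).$$
This rate, capped at one, is minimax when $S\ge n$, when $p\ge n^{3/2}$, and when $n+2\le p=O(n)$. For $n+2\le p=o(n^2)$, the rate available with a known target population is attainable if and only if the number of cohorts is at least of order $p$. The estimator solves a convex program that is not known to be tractable. For Gaussian, well-conditioned cohorts, a semidefinite version attains the known-population rate once $S\ge p^2\log^5(2p)$.

## 1 Introduction

Studies that measure both the gut microbiome and the metabolome are small, while studies of the microbiome alone are plentiful. Shi, Cheng and Wang (2025) defined the microbial correlation of two metabolites through partially linear models, and proposed to estimate the covariance of the taxa from external metagenomes. Their theory fixes the number of taxa and gives the external sample the covariance of the target population.

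Their data point to a harder problem. The target cohort had 127 subjects, and the 9,130 external subjects came from 93 studies. Differences among those studies reduced the analysis from 255 microbial families to 12. The authors identify this heterogeneity, together with a growing number of taxa, as the main obstacles to a finer analysis.

The two obstacles interact. With dense effects and a known covariance matrix, explained variance can be estimated with mean squared error of order $1/n+p/n^2$. With an unknown covariance matrix and no external data, it cannot be estimated consistently when $p\ge n^{1+c}$ (Verzelen and Gassiat, 2018; Kong and Valiant, 2018). External data are then indispensable. Yet substituting the pooled covariance of mismatched cohorts creates a bias that no number of cohorts removes (Section 2.1).

We show that the external cohorts need not match the target, provided that they are exchangeable with it and the regression coefficients are fixed. Under the tail, smoothness and signal conditions of Section 2.2, Theorem 1 gives the risk bound
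$$\psi=\psi_0\Big(1+\frac p{S+1}\Big),\qquad \psi_0=\frac1n+\frac p{n^2}.\tag{1}$$
Here $\psi_0$ is the known-population rate, and the risk is averaged over the draw of the populations. The bound contains no logarithm, no condition number and no measure of distance between cohorts. The target covariance need not be estimable in operator norm, however large $S$ is.

Theorem 3 gives a matching lower bound when $S\ge n$, when $p\ge n^{3/2}$, and when $n+2\le p=O(n)$. Two thresholds follow:

- For $n+2\le p=o(n^2)$, order $p$ cohorts are necessary and sufficient for the known-population rate.
- For $n^{3/2}\le p=o(n^2)$, consistent estimation is possible exactly when $S/(p/n)^2\to\infty$.

The estimator chooses one similarity kernel per cohort, so that the total squared bias is small for all coefficient vectors at once. By symmetry, the target bears an equal share of that total. The same argument gives a finite-sample interval that makes no assumption on the distribution of the abundances (Theorem 2). Proofs are in the Supplement.

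We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $I(\cdot)$ for an indicator. Constants $c,C>0$ may change between lines. Unless stated otherwise, they depend only on the quantities $q,m,\nu,L,B$ in the conditions below.

## 2 Methodology

### 2.1 Partially linear model for exchangeable cohorts

Cohorts $s=0,\dots,S$ come from random populations $P_0,\dots,P_S$, and cohort $0$ is the target. Given the populations, we observe independent pairs $(x_{si},z_{si})\sim P_s$ for $i=1,\dots,n$. Here $x_{si}\in\mathbb R^p$ holds transformed abundances and $z_{si}\in[0,1]^q$ holds confounders. Two metabolites are measured in the target only:
$$y_i=f(z_{0i})+\beta^\top x_{0i}+\epsilon_i,\qquad w_i=g(z_{0i})+\gamma^\top x_{0i}+\delta_i.\tag{2}$$
Let $h_s(z)=E_{P_s}(x\mid z)$, and let $\Phi_s$ be the covariance of $x-h_s(z)$ under $P_s$. The microbial correlation in the target is
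$$R=\frac{Q_{yw}}{\sqrt{Q_{yy}Q_{ww}}},\qquad Q_{yw}=\beta^\top\Phi_0\gamma,\quad Q_{yy}=\beta^\top\Phi_0\beta,\quad Q_{ww}=\gamma^\top\Phi_0\gamma.$$

The closest work concerns explained variance. Dicker (2014) and Verzelen and Gassiat (2018) obtain the rate $\psi_0$ with a known covariance. Kong and Valiant (2018) use either unlabeled data from the same population or polynomial approximation under spectral bounds. Chen, Liu and Mukherjee (2024) handle an unknown Gaussian covariance when its sample estimate is invertible, and Cai and Guo (2020) combine matched unlabeled data with sparsity.

Other approaches restrict how the signal aligns with the design. Li and Sur (2023) use rotational invariance, and Wang and Lin (2026) use a decoupling condition between the signal and a similarity matrix. Without such structure, Lu (2026) shows that even a single coefficient has a slower than parametric rate when $p/n\to c>1$. Random shifts between populations have been studied for transporting effects (Jin and Rothenhäusler, 2026). We know of no earlier rate for dense quadratic functionals when the only outside information comes from exchangeable, mismatched cohorts.

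A simple example shows why pooling fails. Take no confounders, orthonormal $\beta$ and $\gamma$, and $u=(\beta+\gamma)/\sqrt2$. Let
$$\Phi_s=I+\tfrac12(ue_s^\top+e_su^\top),$$
where the $e_s$ are independent uniform unit vectors orthogonal to $\beta$ and $\gamma$. Then $R=0$ in every population, and the pooled covariance is $\bar\Phi=E\Phi_s=I$. The known-covariance moment estimator averages $y_iw_jx_{0i}^\top\bar\Phi^{-1}x_{0j}$ over $i\ne j$, so it estimates $\beta^\top\Phi_0^2\gamma$. The resulting correlation estimates $1/9$, even if $\bar\Phi$ is known exactly.

### 2.2 Estimation

We first remove the confounders by differencing, in the spirit of Yatchew (1997). Fix a smoothness level $m\ge q/2$. Let $D$ be the dimension of the space of polynomials on $\mathbb R^q$ of degree less than $m$, and assume $n\ge8D+8$ throughout.

Partition $[0,1]^q$ into $\lfloor\{n/(2D+2)\}^{1/q}\rfloor^q$ congruent cubes. In each cohort, form disjoint groups of $D+1$ subjects whose confounders lie in a common cube. At most $n/2$ subjects are left over, so we can retain $k=2\lfloor n/(4D+4)\rfloor\asymp n$ groups. In each group, take a unit vector of weights that annihilates all polynomials in $z$ of degree less than $m$. All choices follow one fixed measurable rule that uses only the cohort's confounders.

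Applying these weights gives matrices $X_s\in\mathbb R^{k\times p}$ and, in the target, vectors $y,w\in\mathbb R^k$.

A *kernel* is a symmetric $k\times k$ matrix $W$ with zero diagonal. The zero diagonal ensures that the errors add no bias to $y^\top Ww$. We measure the remaining bias at coefficients $a,b\in\mathbb R^p$ by
$$\ell(W,X;a,b)=\frac{a^\top X^\top(W-I)Xb}{\|Xa\|\,\|Xb\|},$$
with $\ell=0$ if the denominator vanishes. We choose kernels for all cohorts together by minimizing
$$J(W_0,\dots,W_S)=\frac1{S+1}\Big\{\sup_{a,b}\sum_{s=0}^S\ell(W_s,X_s;a,b)^2+\frac2k\sum_{s=0}^S\|W_s\|^2\Big\}.\tag{3}$$
This function is finite, convex and coercive. Let $\widehat J$ be its minimum, and let $(\widehat W_s)$ be the unique minimizer with the smallest $\sum_s\|W_s\|_F^2$. Both are semialgebraic, hence measurable, functions of the $X_s$. Set
$$\widehat Q_{yw}=y^\top\widehat W_0w/k,\qquad \widehat R=\widehat Q_{yw}\big/\big(\widehat Q_{yy}\widehat Q_{ww}\big)^{1/2},$$
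with $\widehat Q_{yy}$ and $\widehat Q_{ww}$ defined in the same way. We clip $\widehat R$ to $[-1,1]$, and set it to zero if either variance estimate is not positive. The kernel does not use the metabolites, so one kernel serves every pair of them.

Zero-diagonal quadratic forms are standard for variance components (Kline, Saggio and Sølvsten, 2020). Janson, Barber and Candès (2017) and Hirshberg and Wager (2021) also choose weights by convex programs. Treating the target as one member of an exchangeable list comes from the one-inclusion method (Haussler, Littlestone and Warmuth, 1994) and conformal prediction (Vovk, Gammerman and Shafer, 2005).

To state the conditions, let $[\phi]_m$ be the least constant such that, on every cube of side $t$ in $[0,1]^q$, the function $\phi$ is uniformly within $[\phi]_mt^m$ of a polynomial of degree less than $m$. It is at most a multiple of the Hölder norm of order $m$.

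**Condition 1.** The populations $P_0,\dots,P_S$ are exchangeable, and $\beta,\gamma$ are nonrandom.

**Condition 2.** Under $P_s$, we have $x=h_s(z)+\Phi_s^{1/2}\xi$, where $E(\xi\mid z)=0$, $\mathrm{Cov}(\xi\mid z)=I_p$, and $E(e^{a^\top\xi}\mid z)\le e^{\nu^2\|a\|^2/2}$ for all $a$. Here $\nu\ge1$.

**Condition 3.** With $L_n=Ln^{m/q-1/2}$, almost surely $[a^\top h_s]_m\le L_n\|\Phi_s^{1/2}a\|$ for all $a$ and $s$. Also $[f]_m\le L_nQ_{yy}^{1/2}$ and $[g]_m\le L_nQ_{ww}^{1/2}$.

**Condition 4.** The pairs $(\epsilon_i,\delta_i)$ are i.i.d., centered, and independent of the populations and of all $(x_{si},z_{si})$. Almost surely $Q_{yy},Q_{ww}>0$, $\sigma_\epsilon^2\le BQ_{yy}$ and $\sigma_\delta^2\le BQ_{ww}$, where $B\ge1$.

Condition 1 holds for i.i.d. populations from an unknown law, and $\beta,\gamma$ may depend on that law in any way. It also holds for any fixed list of populations in random order. In that case the risk below is the average over which population is the target.

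Condition 2 allows any positive semidefinite $\Phi_s$, including those of centered log-ratios and of cohorts in which some taxa are constant. In Condition 3, $L_n\ge L$, so a fixed smoothness bound suffices. Condition 4 allows the two errors to be correlated. Neither sparsity nor a density for $z$ is required.

**Theorem 1.** *Under Conditions 1–4, for all $p\ge1$ and $S\ge0$,*
$$E\widehat J\le C\psi\qquad\text{and}\qquad E(\widehat R-R)^2\le C\min(1,\psi).$$
*The expectations are over the populations and the data.*

The main difficulty is the supremum in (3). The map $a\mapsto\Phi_s^{1/2}a/\|\Phi_s^{1/2}a\|$ has no modulus of continuity that is uniform over $\Phi_s$, so a Euclidean net does not apply. We use instead a finite norming set, whose size is controlled by counting polynomials.

### 2.3 Inference

The observed value $\widehat J$ is itself an error bound. The next result concerns the in-sample microbial covariance $\widetilde Q_{yw}=\beta^\top X_0^\top X_0\gamma/k$.

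**Theorem 2.** *Suppose Condition 1 holds and $f,g$ are polynomials of degree less than $m$. Suppose the error pairs are i.i.d., centered and independent of the populations and of all $(x_{si},z_{si})$. Assume $E\epsilon_i^4\le\kappa_4\sigma_\epsilon^4$ and $E\delta_i^4\le\kappa_4\sigma_\delta^4$ for some $\kappa_4\ge3$. Then, for every $\alpha\in(0,1)$,*
$$\Pr\Big(|\widehat Q_{yw}-\widetilde Q_{yw}|>\frac{2\|y\|\|w\|}k\sqrt{\widehat J/\alpha}\Big)\le\alpha+\frac{16\kappa_4}k.$$

The abundances may have heavy tails or excess zeros here, and the same bound holds for the pairs $(y,y)$ and $(w,w)$. The interval is conservative. Under Conditions 1–4 as well, its width is $O_p(\psi^{1/2})$ in units of $(Q_{yy}Q_{ww})^{1/2}$.

## 3 Optimality

Let $\mathfrak M(n,p,S)$ be the infimum, over all estimators, of the largest mean squared error for $R$ under Conditions 1–4.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for $p\ge2$ and $S\ge0$,*
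$$\mathfrak M(n,p,S)\ge c\min\Big\{1,\ \frac1n+\frac p{n^2}+\frac{p^2}{n^2(S+n)}+\frac{p\,I(p\ge n+2)}{n(S+1)}\Big\}.$$
*The bound holds already for i.i.d. Gaussian populations, independent Gaussian errors and no confounding.*

The first two terms hold with $\Phi_s=I$ known. Someone who knows $P_0$ can simulate external cohorts from it and apply Theorem 1. The known-population rate is therefore $\min(1,\psi_0)$.

The third term is the main new lower bound. It holds even when $E\Phi_s=I$ and all eigenvalues lie in $[7/8,9/8]$. The fourth term uses nearly singular covariances.

**Corollary 1.** *Let $p\ge2$.*

1. *If $S\ge n$, or $p\ge n^{3/2}$, or $n+2\le p\le Kn$, then $\mathfrak M\asymp\min(1,\psi)$. In the last case the constants also depend on $K$.*
2. *Along sequences with $n+2\le p=o(n^2)$, we have $\mathfrak M=O(\psi_0)$ if and only if $p=O(S+1)$.*
3. *Along sequences with $p\ge n^{3/2}$, we have $\mathfrak M\to0$ if and only if $p/n^2\to0$ and $S/(p/n)^2\to\infty$.*

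For example, take $p=n^{1.6}$. Consistent estimation is impossible with order $n^{1.2}$ cohorts and possible with any larger order. With order $n^{1.6}$ cohorts, knowing the target population would improve the risk only by a constant factor.

## 4 Computation

Although (3) is convex in the kernels, evaluating it requires a nonconvex maximization. A tractable alternative replaces the supremum in (3) by
$$\Big\|\sum_{s=0}^S\mu_s\mu_s^\top\Big\|,\qquad \mu_s=\mathrm{Vec}\{X_s^\top(W_s-I)X_s\}/k.\tag{4}$$
This is the squared operator norm of a matrix that is affine in the kernels. The minimization becomes a semidefinite program of size polynomial in $n$, $p$ and $S$. Let $\widehat R_{\rm sd}$ be the resulting estimator.

**Theorem 4.** *Suppose Conditions 1–4 hold, $\xi$ is standard Gaussian given $z$, and $\kappa^{-1}I\preceq\Phi_s\preceq\kappa I$. If $S\ge p^2\log^5(2p)$, then $E(\widehat R_{\rm sd}-R)^2\le C\psi_0$, where $C$ also depends on $\kappa$.*

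## 5 Discussions

Heterogeneous cohorts can substitute for knowledge of the target population without any model for how they differ. What they must reveal is a way of weighting pairs of subjects that transfers to a new cohort. Estimating their average covariance does not achieve this.

The guarantee rests on exchangeability and on coefficients that do not vary with the cohort. It does not cover a diseased target supported only by healthy cohorts, and it is not conditional on the realized target population. The sub-Gaussian constant can also be large for very rare taxa. We report no numerical study and have not optimized constants, so we do not claim that 93 cohorts suffice for any particular data set.

Three questions remain open.

- When $S<n$ and $n+2\le p<n^{3/2}$, our bounds can differ by a factor of order up to $\min\{p/n,\,n/(S+1)\}$. We also do not claim that Theorem 1 is sharp when $S<p\le n+1$.
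- External cohorts with more than $n$ subjects can be subsampled, so Theorem 1 still applies. Much larger cohorts might reduce the number needed.
- We do not know whether a polynomial-time method attains $\psi_0$ with order $p$ cohorts.

## Supplement

### S1 Preliminaries

A contrast applied to a function $\phi$ has absolute value at most $C[\phi]_mn^{-m/q}$. Under Conditions 2–3, we can therefore write, conditionally on the populations and all confounders,
$$X_s=(\Xi_s+N_s)\Phi_s^{1/2},\qquad y=X_0\beta+r_y+\epsilon,\qquad w=X_0\gamma+r_w+\delta.\tag{S1}$$
The rows of the $\Xi_s$ are independent, centered, isotropic and $\nu$-sub-Gaussian, because the groups are disjoint and the weights have unit norm. The matrix $N_s$ is deterministic and each of its rows has norm at most $Cn^{-1/2}$, so $\|N_s\|_F\le C$. Likewise $\|r_y\|^2\le CQ_{yy}$ and $\|r_w\|^2\le CQ_{ww}$.

From now on, $(\epsilon_i,\delta_i)$ denote the error contrasts. Let $\mathcal D$ be the $\sigma$-field of the populations and all abundances and confounders. Given $\mathcal D$, the error contrasts are independent across $i$, centered, and have the original covariance.

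**Lemma 1.** *For fixed $a,b$, put $T_s(a,b)=\ell(\widehat W_s,X_s;a,b)^2+2\|\widehat W_s\|^2/k$. Under Condition 1,*
$$E\{T_0(a,b)\mid\widehat J\}\le\widehat J.\tag{S2}$$
*Moreover, with $V_y=E(\|y\|^2\mid\mathcal D)$ and $V_w=E(\|w\|^2\mid\mathcal D)$,*
$$\mathrm{Var}(y^\top\widehat W_0w\mid\mathcal D)\le2k^{-1}\|\widehat W_0\|^2V_yV_w.\tag{S3}$$

*Proof.* The $X_s$ are exchangeable. By uniqueness, permuting them permutes the $\widehat W_s$ and leaves $\widehat J$ unchanged. Thus all $T_s$ have the same conditional mean given $\widehat J$. Their average is at most $\widehat J$ by (3), which proves (S2).

Write $W=\widehat W_0$, $\bar y=E(y\mid\mathcal D)$ and $\bar w=E(w\mid\mathcal D)$. Then
$$y^\top Ww-\bar y^\top W\bar w=(\bar y^\top W\delta+\epsilon^\top W\bar w)+\epsilon^\top W\delta.$$
Since $W$ has zero diagonal, the two terms are centered and uncorrelated. Their variances are at most $2\|W\|^2(\|\bar y\|^2\sigma_\delta^2+\|\bar w\|^2\sigma_\epsilon^2)$ and $2k\|W\|^2\sigma_\epsilon^2\sigma_\delta^2$. Now use $V_y=\|\bar y\|^2+k\sigma_\epsilon^2$ and the corresponding formula for $V_w$. The argument also applies when $w=y$. ∎

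### S2 Proof of Theorem 1

The next lemma is the classical construction of Fekete points, as used by Calvi and Levenberg (2008), applied to powers of a linear form as in Barvinok (2014).

**Lemma 2.** *Let $\mathcal V$ be a nonempty bounded subset of the image of a polynomial map $\mathbb R^r\to\mathbb R^j$ of degree at most three. Its closure contains a set $\mathcal N$ of at most $16^r$ points such that $\sup_{\mathcal V}|\lambda|\le16\max_{\mathcal N}|\lambda|$ for every linear form $\lambda$.*

*Proof.* Restrict the polynomials of degree at most $r$ on $\mathbb R^j$ to $\overline{\mathcal V}$. Composing one with the given map produces a polynomial of degree at most $3r$ in $r$ variables. So the restrictions form a space of dimension $K\le\binom{4r}r\le16^r$.

Take a basis $\phi_1,\dots,\phi_K$, and points $v_1,\dots,v_K\in\overline{\mathcal V}$ that maximize $|\det(\phi_i(v_l))|$. By Cramer's rule, the Lagrange interpolants at these points are bounded by one on $\overline{\mathcal V}$. Interpolating $\lambda^r$ gives $\sup_{\mathcal V}|\lambda|^r\le K\max_l|\lambda(v_l)|^r$. ∎

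**Lemma 3.** *Let $F_0,\dots,F_S$ be independent random bilinear forms on $\mathbb R^p$ such that, for all unit vectors $u,v$ and all $t>0$,*
$$\Pr(|F_s(u,v)|>t)\le C\exp\{-ck\min(t,t^2)\}.\tag{S4}$$
*For arbitrary fixed $p\times p$ matrices $A_s$, let $u_s(a)=A_sa/\|A_sa\|$, with $u_s(a)=0$ if $A_sa=0$. Then, with $r=S+1+2p$,*
$$E\sup_{a,b}\sum_s\min\{1,F_s(u_s(a),u_s(b))^2\}\le C'r/k,$$
*where $C'$ depends only on the constants in (S4).*

*Proof.* For $|\theta|\le1$ and real $F$, we have $\theta F\le\theta^2+\min(|F|,F^2)$. By (S4), there is therefore $c_1>0$ such that
$$E\exp\{c_1k\theta F_s(u,v)\}\le C\exp(c_1k\theta^2)\qquad(|\theta|\le1).\tag{S5}$$

Let $\mathcal V$ consist of the tuples $(\theta_su_s(a)u_s(b)^\top)_{s=0}^S$ with $\max_s|\theta_s|\le1$ and $\sum_s\theta_s^2\le r/k$. This bounded set lies in the image of the cubic map
$$(\lambda_0,\dots,\lambda_S,a,b)\mapsto(\lambda_sA_sab^\top A_s^\top)_s,$$
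which has $r$ arguments. By compactness, every point of $\overline{\mathcal V}$ has the form $(\theta_su_sv_s^\top)_s$, with unit vectors $u_s,v_s$ and the same constraints on $\theta$.

The quantity $Y=\sum_s\theta_sF_s(u_s,v_s)$ is a linear form in that point. Independence and (S5) give $Ee^{\pm c_1kY}\le C^{S+1}e^{c_1r}\le e^{Cr}$. Let $U=\sup_{\mathcal V}|Y|$. Lemma 2 yields
$$Ee^{c_1kU/16}\le2\cdot16^re^{Cr},\qquad\text{and hence}\qquad EU^2\le C(r/k)^2.$$

Given $a,b$, let $t_s$ be $F_s(u_s(a),u_s(b))$ clipped to $[-1,1]$, and put $T=\sum_st_s^2$. If $T>0$, the choice $\theta_s=t_s\min\{1,\sqrt{r/(kT)}\}$ is admissible. It gives $U\ge\min(T,\sqrt{Tr/k})$. Thus $T\le U+kU^2/r$ for all $a,b$, and taking expectations finishes the proof. ∎

We now prove the theorem. Put $\Lambda=(1+p/k)^{1/2}$. Steps 1 and 2 are conditional on the populations and confounders. We use Bernstein's inequality and the standard net bound for operator norms (Vershynin, 2018, Sections 2.8 and 4.4).

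**Step 1: a comparison kernel.** Fix a cohort and drop $s$. Split $\Xi$ into its upper and lower halves $\Xi_1,\Xi_2$, and define
$$\Sigma_j=\frac2k\Xi_j^\top\Xi_j,\qquad W^\circ=\frac2k\begin{pmatrix}0&\Xi_1\Xi_2^\top\\ \Xi_2\Xi_1^\top&0\end{pmatrix}.$$
Direct multiplication gives
$$\Xi^\top(W^\circ-I)\Xi/k=\tfrac12\{\Sigma_1(\Sigma_2-I)+\Sigma_2(\Sigma_1-I)\}.\tag{S6}$$

For unit vectors $u,v$, the variable $u^\top\Xi_jv$ is $\nu$-sub-Gaussian. Given $\Xi_1$, the variable $u^\top\Xi_1\Xi_2^\top v$ is $\nu\|\Xi_1\|$-sub-Gaussian, where now $u,v\in\mathbb R^{k/2}$. The net bound therefore gives an event $\mathcal E$, of probability at least $1-Ce^{-k}$, on which
$$\|\Xi_1\|,\|\Xi_2\|\le C\sqrt k\,\Lambda,\qquad\|W^\circ\|\le C\Lambda.$$
Set $W^*=W^\circ I(\mathcal E)$. This kernel is only a competitor in (3), so it need not be computable from the data.

With $Z=\Xi+N$, define
$$F(u,v)=\frac{u^\top Z^\top(W^*-I)Zv}{k\Lambda},\qquad G(u,v)=u^\top(Z^\top Z/k-I)v.$$
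We claim that both forms satisfy (S4).

Suppose first that $N=0$. For $G$, the claim is Bernstein's inequality. Since $|F(u,v)|\le C\|\Xi u\|\|\Xi v\|/k$, the claim for $F$ follows when $t$ exceeds a suitable constant $t_0$.

Now let $t\le t_0$. We may discard the complement of $\mathcal E\cap\{\|\Xi u\|^2\le2k\}$, because its probability is at most $Ce^{-ck}$. On the remaining event,
$$\|\Sigma_ju\|\le2\|\Xi_j\|\|\Xi_ju\|/k\le C\Lambda.$$
Given $\Xi_1$, the variable $(\Sigma_1u)^\top(\Sigma_2-I)v$ is an average of $k/2$ independent centered sub-exponential variables of scale $C\|\Sigma_1u\|$. Bernstein's inequality gives
$$\Pr\{|(\Sigma_1u)^\top(\Sigma_2-I)v|>t\Lambda,\ \|\Sigma_1u\|\le C\Lambda\}\le2e^{-ck\min(t,t^2)}.$$
The other term in (S6) is treated in the same way.

Finally, restoring $N$ changes either form by at most $C(\|\Xi u\|+\|\Xi v\|+1)/k$. This quantity also satisfies (S4), since $Ee^{c\|\Xi u\|^2/k}\le2$ by convexity. The claim follows.

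**Step 2: the value of the program.** Take $A_s=\Phi_s^{1/2}$, and write $u=u_s(a)$ and $v=u_s(b)$. We always have $|\ell(W_s^*,X_s;a,b)|\le\|W_s^*-I\|\le C\Lambda$. If $|G_s(u,u)|$ and $|G_s(v,v)|$ are at most $1/2$, we also have $|\ell|\le2\Lambda|F_s(u,v)|$. Hence
$$\ell(W_s^*,X_s;a,b)^2\le C\Lambda^2\big[\min\{1,F_s(u,v)^2\}+\min\{1,G_s(u,u)^2\}+\min\{1,G_s(v,v)^2\}\big].$$
Applying Lemma 3 to each of the three sums gives
$$E\widehat J\le EJ(W_0^*,\dots,W_S^*)\le\frac{C\Lambda^2}k\cdot\frac{S+1+2p}{S+1}\le C\psi.$$

**Step 3: the risk.** Both $\widehat R$ and $\ell$ are invariant under positive rescaling of the metabolites. Given $P_0$, we may therefore use units in which $Q_{yy}=Q_{ww}=1$.

By (S4) for $G_0$, each of the three in-sample quantities $\widetilde Q$ has mean squared error at most $C/k$. In particular, $\mathcal G=\{\widetilde Q_{yy},\widetilde Q_{ww}\le2\}$ has probability at least $1-C/k$. On $\mathcal G$, (S1) and Condition 4 give $V_y,V_w\le Ck$ and
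$$|E(\widehat Q_{yw}\mid\mathcal D)-\widetilde Q_{yw}|\le2|\ell(\widehat W_0,X_0;\beta,\gamma)|+C\|\widehat W_0\|/\sqrt k.$$
Together with (S3), this yields
$$E\{(\widehat Q_{yw}-\widetilde Q_{yw})^2\mid\mathcal D\}\le CT_0(\beta,\gamma)\quad\text{on }\mathcal G.$$
The pairs $(y,y)$ and $(w,w)$ satisfy the corresponding bounds.

Let $\Delta$ be the largest of the three errors $|\widehat Q-Q|$. If $\Delta\le1/2$, then $|\widehat R-R|\le C\Delta$, and $|\widehat R-R|\le2$ always. So $|\widehat R-R|\le C\min(1,\Delta)$. By (S2),
$$E(\widehat R-R)^2\le C(E\widehat J+1/k)\le C\psi.\qquad∎$$

### S3 Proof of Theorem 2

Here the contrasts remove $f$ and $g$ exactly, so $\bar y=X_0\beta$ and $\bar w=X_0\gamma$. By (S3),
$$E\{k^2(\widehat Q_{yw}-\widetilde Q_{yw})^2\mid\mathcal D\}\le T_0(\beta,\gamma)V_yV_w.$$
Markov's inequality and (S2) show that $k^2(\widehat Q_{yw}-\widetilde Q_{yw})^2\le\widehat JV_yV_w/\alpha$ with probability at least $1-\alpha$.

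The error contrasts have kurtosis at most $\kappa_4$, because $\kappa_4\ge3$. Thus
$$\mathrm{Var}(\|y\|^2\mid\mathcal D)\le8\|\bar y\|^2\sigma_\epsilon^2+2k\kappa_4\sigma_\epsilon^4\le2\kappa_4V_y^2/k.$$
Chebyshev's inequality gives $\Pr(V_y>2\|y\|^2)\le8\kappa_4/k$. The same holds for $w$, and a union bound completes the proof. ∎

### S4 Proof of Theorem 3

All constants in this section are absolute.

**Reduction.** Take $f=g=0$, $h_s=0$, and $z$ independent of $x$. Let $d=p-1$ and $x=(x^{(1)},\tilde x)$, where $x^{(1)}\sim N(0,1)$ is independent of $\tilde x\sim N(0,\tilde\Phi_s)$. Put
$$w=x^{(1)}+\delta,\qquad y=x^{(1)}+\tilde y,\qquad\tilde y=\tilde\beta^\top\tilde x+\epsilon,$$
with independent errors $\delta\sim N(0,1)$ and $\epsilon\sim N(0,\sigma^2)$, where $\sigma^2\le1$. Conditions 1–4 hold whenever the $\tilde\Phi_s$ are i.i.d. Also
$$R=(1+Q)^{-1/2},\qquad Q=\tilde\beta^\top\tilde\Phi_0\tilde\beta,$$
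and only $\tilde x$ and $\tilde y$ are informative.

We use the following form of Le Cam's method. Take two priors on such models. Under prior $j\in\{0,1\}$, take an event of probability at least $\eta$ on which $Q$ equals a constant $Q_j\in[0,1]$. If the two conditional laws of the data are within total variation distance $1/2$, then
$$\mathfrak M\ge c\eta(Q_1-Q_0)^2.\tag{S7}$$
It suffices to prove each term of the theorem separately, capped at one.

We use two standard facts. First, for symmetric matrices $\Delta,\Delta'$ of norm less than one, Gaussian integration gives
$$\int\frac{dN(0,I+\Delta)\,dN(0,I+\Delta')}{dN(0,I)}=\det(I-\Delta\Delta')^{-1/2}.\tag{S8}$$
If $\Delta=\begin{pmatrix}0&v\\v^\top&0\end{pmatrix}$ and $\Delta'$ has the same form with $v'$, this equals $(1-v^\top v')^{-1}$.

Second, if $e$ is uniform on the unit sphere of $\mathbb R^j$, then $a^\top e$ is sub-Gaussian with variance proxy $\varsigma^2=\|a\|^2/j$. Hence $Ee^{\lambda(a^\top e)^2}\le(1-2\lambda\varsigma^2)^{-1/2}$ for $0\le2\lambda\varsigma^2<1$.

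**The first two terms.** These are classical (Verzelen and Gassiat, 2018). Let $\tilde\Phi_s=I$. For $1/n$, take $\sigma^2=1$ and parallel coefficient vectors of lengths $1/2$ and $1/2+c/\sqrt n$. The Kullback–Leibler divergence is $c^2/2$.

For $p/n^2$, compare $(\tilde\beta,\sigma^2)=(0,1)$ with $(\sqrt\tau u,1-\tau)$, where $u$ is a uniform unit vector and $\tau=c\min(1,\sqrt d/n)$. By (S8), for small $c$,
$$1+\chi^2=E(1-\tau u^\top u')^{-n}\le Ee^{2n\tau|u^\top u'|}\le2.$$
Both terms now follow from (S7).

**The fourth term.** We adapt the idea of a nearly null direction, which underlies impossibility results for a single ill-conditioned population (Kong and Valiant, 2018). Let $p\ge n+2$, and put
$$K=\lfloor(d-1)/n\rfloor\ge1,\qquad\eta=\min\{1,K/(2S+2)\}.$$
Draw a uniform unit vector $u$. Each cohort is independently *special* with probability $\eta$. Special cohorts have covariance $I-(1-\lambda^2)uu^\top$, and the others have covariance $I$. Compare $(\tilde\beta,\sigma^2)=(0,1)$ with $(u/(\sqrt2\lambda),1/2)$.

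Condition on the event that the target is special and at most $K$ cohorts are special. By Markov's inequality, this event has probability at least $\eta/2$. On it, $Q_0=0$ and $Q_1=1/2$.

Reveal which cohorts are special, and stack their data in a matrix $\tilde X$ with at most $d-1$ rows. Then $\zeta=\tilde Xu/\lambda$ is standard Gaussian. Under both priors, $\tilde y$ is a standard Gaussian vector that is a function of $(\zeta,\epsilon)$.

Given $(\zeta,\epsilon)$, the law of $\tilde X$ is invariant under right rotations. It is therefore determined by the law of
$$\tilde X\tilde X^\top=\Omega+\lambda^2\zeta\zeta^\top,$$
where $\Omega$ is a standard Wishart matrix with $d-1$ degrees of freedom, independent of $(\zeta,\epsilon)$. This matrix has a Lebesgue density, and translation is continuous in $L^1$. So as $\lambda\to0$, both laws of $(\tilde X,\tilde y)$ converge in total variation to the same product law. Now (S7) gives $\mathfrak M\ge c\eta\ge c\min\{1,p/(n(S+1))\}$.

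**The third term.** We may assume $n\le d\le n^2$, since otherwise the first two terms suffice. We need a lemma that bounds posterior overlaps by a second moment. Banks et al. (2018) use a related method to prove that hidden structure cannot be recovered.

**Lemma 4.** *Let $\theta\sim\pi$, and let the data have density $L_\theta$ with respect to a probability measure $\mathbb Q$. Let $\theta'$ be a posterior draw, independent of $\theta$ given the data. Suppose that $M=M(\theta,\theta')\ge0$ satisfies*
$$\iint e^{dM^2/4}\,d\pi\,d\pi\le C,\qquad E_{\mathbb Q}(L_\theta L_{\theta'})\le Ce^{dM^2/16+\varrho M}.$$
*Then $EM^2\le C'(\varrho^2/d^2+1/d)$.*

*Proof.* Put $\bar L=\int L_\theta\,d\pi$ and $A_x=\iint_{M>x}L_\theta L_{\theta'}\,d\pi\,d\pi$. Since $A_x\le\bar L^2$,
$$\Pr(M>x)=E_{\mathbb Q}(A_x/\bar L)\le E_{\mathbb Q}A_x^{1/2}\le(E_{\mathbb Q}A_x)^{1/2}.$$
Using $\varrho M\le dM^2/16+4\varrho^2/d$, we get $E_{\mathbb Q}A_x\le C\exp(4\varrho^2/d-dx^2/8)$. Integrating the resulting tail bound proves the lemma. ∎

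*Step 1: the priors.* For a small absolute constant $c_0$, set
$$t^4=c_0\min\Big\{1,\frac{d^2}{n^2(S+n)}\Big\},$$
so that $t\le1/8$. For orthonormal $u,e$, write $H(u,e)=ue^\top+eu^\top$.

Draw a uniform unit vector $u$. Given $u$, each population independently has covariance $I$ or $I+tH(u,e_s)$, with equal probability. Here $e_s$ is a uniform unit vector in $u^\perp$.

- Under prior 1, take $\tilde\beta=u/4$ and $\sigma^2=15/16$. Condition on the target being perturbed, and put $e=e_0$. Then $Q_1=1/16$.
- Under prior 0, draw a further uniform unit vector $e\in u^\perp$. Take $\tilde\beta=(u+te)/4$ and $\sigma^2=1-\|\tilde\beta\|^2$. Condition on the target being unperturbed. Then $Q_0=(1+t^2)/16$.

Each conditioning event has probability $1/2$. In both cases $\theta=(u,e)$ is a uniform orthonormal pair, and the external data depend only on $u$. With $v=(u+te)/4$ and $H=H(u,e)$, a target observation under prior $j$ has covariance
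$$\begin{pmatrix}I+jtH&v\\v^\top&1\end{pmatrix}.$$

*Step 2: a more informative experiment.* Supply $S$ external cohorts that are all perturbed. The original ones can be generated by replacing each, with probability $1/2$, by standard Gaussian data.

Also write each target vector as $\tilde x_i=(x_i^{\rm a}+x_i^{\rm b})/\sqrt2$ and supply both parts. Given $\theta$, they are independent, with
$$(x_i^{\rm a},\tilde y_i)\sim N\left(0,\begin{pmatrix}I&\sqrt2v\\\sqrt2v^\top&1\end{pmatrix}\right),\qquad x_i^{\rm b}\sim N(0,I+2jtH).$$
Let $\mathbb P_j$ be the resulting mixture law. Let $\mathcal F_i$ be generated by the external data, all pairs $(x^{\rm a},\tilde y)$, and $x_1^{\rm b},\dots,x_i^{\rm b}$. The two laws agree on $\mathcal F_0$. Under $\mathbb P_0$, the $x_i^{\rm b}$ are standard Gaussian and independent of everything else.

For another orthonormal pair $(u',e')$, put $H'=H(u',e')$ and
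$$\omega=\tfrac12\mathrm{tr}(HH')=(u^\top u')(e^\top e')+(u^\top e')(e^\top u')\in[-1,1].$$
Reducing to a $2\times2$ determinant gives
$$\det(I-\lambda HH')=1-2\lambda\omega+\lambda^2\{(u^\top u')(e^\top e')-(u^\top e')(e^\top u')\}^2.$$
Therefore, for $0\le\lambda\le1/4$,
$$\det(I-\lambda HH')^{-1/2}\le\exp(\lambda\omega+2\lambda^2\omega^2)\le1+\lambda\omega+C\lambda^2\omega^2.\tag{S9}$$

Apply the chain rule for the Kullback–Leibler divergence, and bound each conditional divergence by the $\chi^2$ divergence. By (S8) and (S9),
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\sum_{i=0}^{n-1}E(4t^2\omega_i+Ct^4\omega_i^2).\tag{S10}$$
Here $\omega_i$ is the value of $\omega$ for $\theta$ and a posterior draw $\theta'$ given $\mathcal F_i$, under $\mathbb P_1$. Fix $i$ from now on.

*Step 3: a first overlap bound.* Let $M$ be the largest absolute value of the four inner products in $\omega$. Under independent draws from the prior, $Ee^{dM^2/4}\le4\sqrt2$. Let $\mathbb Q$ make all observations standard Gaussian, and put $\rho=u^\top u'$. Then $E_{\mathbb Q}(L_\theta L_{\theta'})$ is a product over the independent blocks of data.

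By (S8) and (S9), one external cohort contributes at most
$$E\exp(nt^2\tilde\omega+2nt^4\tilde\omega^2),\qquad\tilde\omega=e_s^\top(\rho e_s'+\alpha u'),\quad\alpha=u^\top e_s'.$$
The expectation is over independent uniform unit vectors $e_s\in u^\perp$ and $e_s'\in u'^\perp$. Given $e_s'$, the variable $\tilde\omega$ is sub-Gaussian with variance proxy $(\rho^2+\alpha^2)/(d-1)$. Since $nt^4\le c_0d$, the Cauchy–Schwarz inequality bounds the conditional expectation by
$$\exp\{Cn^2t^4(\rho^2+\alpha^2)/d\}.$$
Next, $\alpha$ has variance proxy at most $1/(d-1)$, and $n^2t^4\le c_0d^2$. Averaging over $e_s'$ gives the bound $\exp\{Cn^2t^4(\rho^2+1/d)/d\}$.

Because $Sn^2t^4\le c_0d^2$, all external cohorts together contribute at most
$$\exp\{Cc_0(d\rho^2+1)\}\le Ce^{dM^2/16}$$
when $c_0$ is small. The pairs $(x^{\rm a},\tilde y)$ contribute $(1-2v^\top v')^{-n}\le e^{CnM}$. By (S9), the vectors $x^{\rm b}$ also contribute at most $e^{CnM}$. Lemma 4 and $d\le n^2$ now give
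$$EM^2\le Cn^2/d^2,\qquad E\omega_i^2\le4EM^4\le Cn^2/d^2.\tag{S11}$$

*Step 4: a sharper bound for $e$.* Condition on $u$. The external data are then independent of $e$. Replace each $\tilde y_l$ by
$$(\tilde y_l-u^\top x_l^{\rm a}/\sqrt8)/\sqrt{7/8},$$
which has variance one and covariance $te/\sqrt7$ with $x_l^{\rm a}$.

For two directions $e,e''\in u^\perp$, (S8) and (S9) bound the inner product of the likelihood ratios by $\exp(Cnt^2|e^\top e''|)$. Apply Lemma 4 with $M=|e^\top e''|$, where $e''$ is a posterior draw given $(u,\mathcal F_i)$.

Put $\bar e(u)=E(e\mid u,\mathcal F_i)$, so that $\|\bar e(u)\|^2=E(e^\top e''\mid u,\mathcal F_i)$. Jensen's inequality gives
$$E\|\bar e(u)\|^4\le E(e^\top e'')^2\le C(n^2t^4/d^2+1/d).\tag{S12}$$

*Step 5: conclusion.* Since $\theta$ and $\theta'$ are conditionally independent,
$$E(\omega_i\mid\mathcal F_i)=\tfrac12\|E(H\mid\mathcal F_i)\|_F^2\le2\|E(ue^\top\mid\mathcal F_i)\|_F^2=2E\{\rho\,\bar e(u)^\top\bar e(u')\mid\mathcal F_i\}.$$
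By Cauchy–Schwarz, (S11) and (S12),
$$E\omega_i\le2(E\rho^2)^{1/2}(E\|\bar e(u)\|^4)^{1/2}\le C\frac nd\Big(\frac{nt^2}d+\frac1{\sqrt d}\Big).$$
Substitute this and (S11) into (S10). Since $t^4n^3\le c_0d^2$ and $n\le d$,
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le C\Big(\frac{t^4n^3}{d^2}+\frac{t^2n^2}{d^{3/2}}\Big)\le C\sqrt{c_0}.$$
For small $c_0$, Pinsker's inequality and (S7) give $\mathfrak M\ge ct^4$. This is the third term. ∎

**Proof of Corollary 1.** Expand
$$\psi=\psi_0+\frac p{n(S+1)}+\frac{p^2}{n^2(S+1)}.$$
If $S\ge n$, the middle term is at most $1/n$ or at most the last term, and the last term is at most twice the third term of Theorem 3. If $p\ge n^{3/2}$ and $S<n$, that third term is at least $1/2$. If $n+2\le p\le Kn$, the fourth term of Theorem 3 controls both added terms. This proves part 1, and part 3 follows from it.

Sufficiency in part 2 is Theorem 1. For necessity, $\psi_0\asymp p/n^2\to0$, so Theorem 3 gives
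$$\frac{\mathfrak M}{\psi_0}\ge c\min\Big\{\frac1{\psi_0},\ \frac p{S+n}+\frac n{S+1}\Big\}.$$
If $S+1\le\varepsilon p$ with $\varepsilon\le1$, the sum is at least $1/(2\sqrt\varepsilon)$. To see this, use its first term when $n\le\sqrt\varepsilon\,p$ and its second term otherwise. ∎

### S5 Proof of Theorem 4

Constants may now depend on $\kappa$. Let $\widehat J_{\rm sd}$ be the optimal value with (4). The argument for (S2) bounds the expectation of
$$\frac{\{a^\top X_0^\top(\widehat W_0-I)X_0b/k\}^2}{\|a\|^2\|b\|^2}+\frac2k\|\widehat W_0\|^2$$
by $E\widehat J_{\rm sd}$. Since $\|\beta\|^2\le\kappa Q_{yy}$ and $\|\gamma\|^2\le\kappa Q_{ww}$, Step 3 of Section S2 gives a risk of at most $C(E\widehat J_{\rm sd}+1/k)$.

Condition on the populations and confounders. As a competitor, use $W^\circ$ computed from $Z=\Xi+N$. Suppose first that $N=0$. The net argument gives $E\|W^\circ\|^4\le C\Lambda^4$. For any matrix $A$, Gaussian fourth moments give
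$$E\langle\Sigma_1(\Sigma_2-I),A\rangle^2\le\frac4kE\|\Sigma_1A\|_F^2=\frac4k\Big(1+\frac{2p+2}k\Big)\|A\|_F^2.$$
By (S6), $\|E\mu_s\mu_s^\top\|\le C\psi_0$, and so $E\|\mu_s\|^2\le Cp^2\psi_0$.

The entries of $\mu_s$ are Gaussian polynomials of degree four. Gaussian hypercontractivity states that a polynomial $Y$ of degree $l$ satisfies $\|Y\|_{L^j}\le(j-1)^{l/2}\|Y\|_{L^2}$ for $j\ge2$. For general $N$, the likelihood ratio of $\Xi+N$ to $\Xi$ has second moment $e^{\|N\|_F^2}\le C$. Combining these facts by Cauchy–Schwarz gives, for every integer $j\ge1$,
$$E\|W^\circ\|^2\le C\Lambda^2,\qquad\|E\mu_s\mu_s^\top\|\le C\psi_0,\qquad(E\|\mu_s\|^{2j})^{1/j}\le Cj^4p^2\psi_0.$$
Taking $j=\lceil\log(S+2)\rceil$ yields $E\max_s\|\mu_s\|^2\le Cp^2\psi_0\log^4(S+2)$.

For independent positive semidefinite $r\times r$ matrices $Y_s$, Tropp (2016) proves that
$$E\Big\|\sum_sY_s\Big\|\le2\Big\|\sum_sEY_s\Big\|+C\log(2r)\,E\max_s\|Y_s\|.$$
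Applying this with $Y_s=\mu_s\mu_s^\top$ and $r=p^2$ gives
$$E\widehat J_{\rm sd}\le C\psi_0\Big\{1+\frac{p^2\log(2p)\log^4(S+2)}{S+1}\Big\}\le C\psi_0.\qquad∎$$
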